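\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\cut}{cut}

\begin{document}
\title{Comparing Classifiers in Noisy Persuasion:\\ Exact Tests and a Sharp Complexity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform that uses predictions to persuade users not to share misinformation needs to know when a new classifier is at least as good as the old one on every instance. Hossain, Mladenovic, Chen and Gidel answer this for symmetric confusion matrices with a convex hull condition. We treat arbitrary confusion matrices and show that the answer depends on one integer $\sigma$, the largest number of rows on one side of a minimal linear relation among the rows of the new matrix. The hull condition is exact against every old classifier if and only if $\sigma\le 1$. It can fail for symmetric matrices, so the earlier theorem needs an additional hypothesis. Blackwell's garbling condition, a linear program, is exact if and only if $\sigma\le 2$, and this class can be recognized in polynomial time. At $\sigma=3$ the comparison is coNP-complete, even for symmetric positive semidefinite matrices that satisfy the hull condition. Finally, we determine for each classifier how many user actions make the garbling condition exact. Two suffice when $\sigma\le2$, while exponentially many can be necessary when $\sigma=3$.
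\end{abstract}

\section{Introduction}
Social media platforms can often predict the popularity and veracity of a draft post better than its author can. Hossain, Mladenovic, Chen and Gidel \cite{HMCG} proposed using this advantage to discourage the sharing of misinformation. In their \emph{noisy persuasion} model, the platform runs a classifier on the draft and sends a signal based on the prediction. The user then decides whether to share. What the platform can achieve depends on the confusion matrix of its classifier.

One classifier serves many users, with different priors and preferences. Before replacing a classifier $Q_1$ by $Q_2$, the platform would therefore like a guarantee that its optimal utility falls on no instance. In that case we say that $Q_2$ \emph{dominates} $Q_1$. Theorem 1 of \cite{HMCG} states that, for symmetric confusion matrices, dominance holds exactly when the rows of $Q_1$ lie in the convex hull of the rows of $Q_2$. The appeal of this criterion is that it can be checked efficiently.

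Confusion matrices are seldom symmetric, and they are not even square if the classifier reports a confidence level or abstains. For general matrices, classical arguments identify dominance with the inclusion of one zonotope in another \cite{Blackwell,BR}, but these zonotopes can have exponentially many vertices and facets. The inclusion is known to reduce to a linear program in special cases, chiefly when there are two states or when the rows are linearly independent \cite{Blackwell,Xia}. We find the exact range of this reduction and show that the problem becomes intractable immediately beyond it.

\paragraph{Our contributions:} Section \ref{sec:model} sets up the model for arbitrary confusion matrices. Section \ref{sec:prelim} introduces the \emph{redundancy} $\sigma(Q)$ and gives a $4\times4$ counterexample to \cite[Theorem 1]{HMCG} as stated. Our main results are in Section \ref{sec:main}. Theorem \ref{thm:main} shows that the hull test characterizes dominance by $Q_2$ if and only if $\sigma(Q_2)\le1$, and that the garbling test does so if and only if $\sigma(Q_2)\le2$. This contains the valid case of the earlier theorem and the special cases above, and neither class can be enlarged. Theorem \ref{thm:hard} shows that dominance is coNP-complete at $\sigma(Q_2)=3$, already for symmetric matrices. So unless $\mathrm P=\mathrm{NP}$, no efficient criterion covers the whole class considered in \cite{HMCG}. Section \ref{sec:multi} gives the exact range of the garbling test for any number of user actions, and Section \ref{sec:discussion} discusses open questions.

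\section{Related Works}
The model is that of Hossain et al.\ \cite{HMCG}, who build on Bayesian persuasion \cite{KG} and its linear programming formulation \cite{DX}. Their proof that the hull condition is sufficient uses the inverse of $Q_2$. It is valid for invertible matrices, and our counterexample is singular.

Comparison of experiments by garbling and by $k$-action decision problems is due to Blackwell \cite{Blackwell}, who proved that with two states, two actions suffice to recover the garbling order. The two-action order is also called the zonotope order \cite{Koshevoy,BR}, and it is strictly weaker than garbling in general. Xia \cite{Xia} shows that the conic hull, zonotope and garbling orders coincide for experiments with linearly independent outcomes. Sufficient conditions of this kind, including for planar configurations in convex position, also appear in the majorization literature \cite{Bhandari,MMS}. Kim and Obara \cite{KO} study the hull order under the name weighted garbling and compute its size by a linear program, which is essentially the one in our Corollary \ref{cor:gain}. We are not aware of an earlier necessary and sufficient condition on an experiment for its two-action and garbling orders to agree. General zonotope containment is coNP-complete \cite{KA}. What Theorem \ref{thm:hard} adds is hardness for symmetric stochastic matrices at the smallest redundancy not covered by Theorem \ref{thm:main}.

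Our geometric tool, the rigid menu, is a decision-theoretic form of a coarsest regular subdivision of a point configuration \cite{GKZ}. Related subdivisions are used by Kleiner et al.\ \cite{KMSW} to study extreme points of sets of fusions. Herrmann and Joswig \cite{HJ} classified the \emph{totally splittable} polytopes, whose triangulations are all common refinements of two-cell subdivisions. Padrol \cite[Proposition 8.13]{Padrol} proved that no circuit of a totally splittable point configuration has more than two points of one sign. The condition $\sigma\le2$ thus already appears in his work as a necessary condition, and our Proposition \ref{prop:geometry}(a) is a version of his result. Proposition \ref{prop:geometry}(b) supplies the converse that we need. The proofs below do not rely on these geometric results.

\section{Model}\label{sec:model}
We follow \cite{HMCG}, but allow any finite set of predictions and any number of actions.

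\paragraph{States and Predictions:} A post has a state $\theta$ in a set $\Theta$ of size $n$, drawn from a common prior $\mu$. The platform sees only a prediction.
\begin{definition}
A \emph{confusion matrix} $Q$ is a nonnegative matrix with columns indexed by $\Theta$, each summing to one. Its entry $(i,\theta)$ is the probability of prediction $i$ in state $\theta$. We denote its rows by $q_i\in\R^\Theta$ and discard zero rows.
\end{definition}
Thus $\sum_iq_i=\one$, the all-ones vector. We write $J$ for the all-ones matrix and $t_+=\max(t,0)$. In \cite{HMCG}, the state space $\Theta=\M\times\V$ records misinformation and popularity, and $Q=Q^\M\otimes Q^\V$. Each factor there is square and \emph{at least as good as chance}, meaning that its diagonal entries are at least the reciprocal of its size. We impose none of these conditions. Any single such matrix fits their setting, with a trivial second factor.

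\paragraph{Actions and Utilities:} The user has $k$ actions. An \emph{instance} $\I=(u,w,\mu)$ consists of a platform utility $u(a,\theta)$, a user utility $w(a,\theta)$, and the prior. Unless stated otherwise $k=2$, and the actions are to share or not to share.

\paragraph{Signaling Scheme:} The user breaks ties in the platform's favour, and it suffices to recommend actions \cite[Proposition 1]{HMCG}. A scheme is then a column-stochastic matrix $\pi$ with entries $\pi(a|i)$. Its \emph{effective scheme} is $X=\pi Q$, whose row $x_a$ lists the probability of recommendation $a$ in each state. Let $\Phi_k(Q)$ be the polytope of effective schemes with $k$ rows. The optimal platform utility is
\begin{equation}\label{eq:LP}
\begin{aligned}
u^*_\I(Q)=\max_{X\in\Phi_k(Q)}\quad&\sum_{a,\theta}\mu(\theta)u(a,\theta)x_a(\theta)\\
\text{s.t.}\quad&\sum_\theta\mu(\theta)\big(w(a,\theta)-w(b,\theta)\big)x_a(\theta)\ge0\qquad\forall a,b.
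\end{aligned}
\end{equation}
\begin{definition}
We write $Q_2\succeq_kQ_1$ if $u^*_\I(Q_2)\ge u^*_\I(Q_1)$ for every instance $\I$ with $k$ actions. We say that $Q_2$ \emph{dominates} $Q_1$ if $Q_2\succeq_2Q_1$.
\end{definition}
Requiring that sharing be optimal at the prior does not change dominance, since the two actions can be renamed.

\section{Preliminaries}\label{sec:prelim}
We first place dominance between two efficiently checkable conditions. We then introduce the geometry that determines when these conditions are exact, and end with an example. Proofs for this section are in Appendix \ref{app:A}.

\subsection{Two Tests for Dominance}
\begin{definition}
The matrix $Q_1$ passes the \emph{hull test} against $Q_2$ if $Q_1=LQ_2$ for some nonnegative matrix $L$. It passes the \emph{garbling test} if $L$ can be chosen with every column summing to one. A test is \emph{exact for $Q_2$} if the confusion matrices that pass it against $Q_2$ are precisely those that $Q_2$ dominates.
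\end{definition}
Both tests are linear feasibility problems. If the matrices are symmetric, their rows sum to one, and hence so do the rows of $L$. The hull test is then the convex hull condition of \cite{HMCG}.

A \emph{menu} is a finite nonempty set $Y\subset\R^\Theta$ of payoff vectors. Its value under $Q$ is
\[
\val_Y(Q)=\sum_i\max_{y\in Y}\,q_i\cdot y .
\]
The following facts are standard \cite{Blackwell,BR,Xia}, and the incentive constraints in \eqref{eq:LP} do not affect their proofs.

\begin{prop}\label{prop:basic}
For every $k$, the following are equivalent: (a) $Q_2\succeq_kQ_1$; (b) $\Phi_k(Q_1)\subseteq\Phi_k(Q_2)$; (c) $\val_Y(Q_1)\le\val_Y(Q_2)$ whenever $|Y|\le k$. For $k=2$ they are also equivalent to $\|Q_1y\|_1\le\|Q_2y\|_1$ for all $y$. Further, for $k\ge2$,
\[
\text{garbling test}\ \Longrightarrow\ Q_2\succeq_kQ_1\ \Longrightarrow\ Q_2\succeq_2Q_1\ \Longrightarrow\ \text{hull test}.
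\]
\end{prop}

\subsection{Geometry of Redundant Predictions}
A \emph{circuit} of $Q$ is a minimal set $C$ of predictions whose rows are linearly dependent. It carries a linear relation, unique up to scale, which we write as
\begin{equation}\label{eq:circuit}
\sum_{i\in C^+}\gamma_iq_i=\sum_{i\in C^-}\gamma_iq_i,\qquad C=C^+\sqcup C^-,\quad\gamma_i>0 .
\end{equation}
Both \emph{sides} $C^+$ and $C^-$ are nonempty, since the rows are nonnegative and nonzero. In words, a circuit consists of two disjoint groups of predictions that can be pooled to give the user the same posterior.

\begin{definition}
The \emph{redundancy} $\sigma(Q)$ is the largest size of a side of a circuit of $Q$. It is $0$ if the rows are linearly independent.
\end{definition}

Let $E$ be the row space of $Q$. For a menu $Y=\{y_1,\dots,y_p\}\subset E$ of $p$ distinct vectors, let
\[
A_a=\{i:\ q_i\cdot y_a\ge q_i\cdot y_b\text{ for all }b\}
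\]
be the set of predictions at which $y_a$ is optimal. We say that a set of predictions spans $E$, or is a basis, if its rows have that property.

\begin{definition}
A tuple $(\ell_1,\dots,\ell_p)\in E^p$ \emph{respects the ties} of $Y$ if $q_i\cdot\ell_a=q_i\cdot\ell_b$ whenever $i\in A_a\cap A_b$. The menu $Y$ is \emph{rigid} for $Q$ if each $A_a$ spans $E$, and every tuple that respects its ties has the form $\ell_a=\ell+ty_a$ for some $\ell\in E$ and $t\in\R$. Let $\kappa(Q)$ be the largest size of a rigid menu.
\end{definition}
A rigid menu is determined by its ties up to translation and scaling. Singletons are rigid. The number $\kappa(Q)$ is finite because each $A_a$ contains a basis and no two of them contain the same basis. The next proposition links the two notions, and its second part is the key step toward Theorem \ref{thm:main}.

\begin{prop}\label{prop:geometry}
(a) For every $p$ with $2\le p\le\sigma(Q)$, there is a rigid menu of size $p$. (b) If $\sigma(Q)\le2$, then $\kappa(Q)\le2$.
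\end{prop}

\subsection{Example}\label{sec:example}
Take four popularity levels, a single misinformation level, and the classifiers
\[
Q_1=\frac18\begin{pmatrix}3&1&3&1\\1&3&1&3\\3&1&3&1\\1&3&1&3\end{pmatrix},\qquad
Q_2=\frac18\begin{pmatrix}3&1&3&1\\1&3&1&3\\3&1&4&0\\1&3&0&4\end{pmatrix}.
\]
Both are symmetric and better than chance. Every row of $Q_1$ is a row of $Q_2$, so the hull condition holds. Let the prior be uniform. Both parties receive $0$ if the post is not shared, and the payoff vector $y=(2,-2,-1,1)$ if it is. Their interests agree, so the optimal utility is $\frac14\sum_i(q_i\cdot y)_+$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Classifier & Accuracy & $Qy$ & Optimal platform utility\\
\midrule
$Q_1$ & $6/16$ & $\frac14(1,-1,1,-1)$ & $1/8$\\[2pt]
$Q_2$ & $7/16$ & $\frac14(1,-1,0,0)$ & $1/16$\\
\bottomrule
\end{tabular}
\caption{The hull condition holds, but the new classifier halves the platform's utility.}\label{tab:example}
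\end{table}

Table \ref{tab:example} shows that $Q_2$ does not dominate $Q_1$, which contradicts the sufficiency part of \cite[Theorem 1]{HMCG}. The only circuit of $Q_2$ is $q_1+q_2=q_3+q_4$, so $\sigma(Q_2)=2$.

\section{Monotone Noisy Persuasion}\label{sec:main}
We now determine the classifiers for which each test is exact, draw some consequences for the platform, and show that the next level of redundancy is intractable. Proofs for this section are in Appendix \ref{app:B}.

\begin{theorem}\label{thm:main}
Let $Q_2$ be any confusion matrix.
\begin{enumerate}
\item[(i)] The hull test is exact for $Q_2$ if and only if $\sigma(Q_2)\le1$. If $\sigma(Q_2)\ge2$, some $Q_1$ with two predictions passes the hull test and is not dominated.
\item[(ii)] The garbling test is exact for $Q_2$ if and only if $\sigma(Q_2)\le2$. If $\sigma(Q_2)\ge3$, some $Q_1$ with three predictions is dominated and fails the garbling test.
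\end{enumerate}
\end{theorem}

Sufficiency in (i) is the known argument for independent rows \cite{HMCG,MMS,Xia}. For (ii), we show that a failure of garbling is always detected by a menu that is rigid or has at most two elements. Conversely, each rigid menu detects some failure that all smaller menus miss. Proposition \ref{prop:geometry} then translates this into the condition on circuits. The matrices $Q_1$ in the theorem can be made square by splitting rows into proportional parts, but they need not be symmetric or as good as chance. Section \ref{sec:example} and Theorem \ref{thm:hard} show that both tests also fail under those restrictions.

The class $\sigma\le2$ contains all matrices with independent rows. It contains all matrices with rank at most two or with at most three rows, since their circuits have at most three elements. A matrix of rank three belongs to it exactly when no posterior lies in the interior of a triangle formed by three others. The class also contains matrices of arbitrarily large rank with arbitrarily many dependencies. For instance, suppose the platform runs one of several binary checks, chosen at random, and records the check and its outcome. Let $b_j\in[0,1]^\Theta$ list the pass probabilities of check $j$, and suppose $\one,b_1,b_2,\dots$ are linearly independent. Up to scaling of rows, the circuits are $b_j+(\one-b_j)=b_l+(\one-b_l)$, so $\sigma=2$. In contrast, an otherwise perfect classifier that abstains with a fixed probability in $(0,1)$ has $\sigma=n$.

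Although a matrix can have exponentially many circuits, the platform can efficiently find out whether the garbling test applies.

\begin{prop}\label{prop:recognize}
Given a rational confusion matrix $Q$, one can decide in polynomial time whether $\sigma(Q)\le2$.
\end{prop}

For the product classifiers of \cite{HMCG}, the condition is only needed for each factor.

\begin{cor}\label{cor:product}
Suppose $\sigma(Q_2^\M)\le2$ and $\sigma(Q_2^\V)\le2$. Then $Q_2^\M\otimes Q_2^\V$ dominates $Q_1^\M\otimes Q_1^\V$ if and only if $Q_1^\M$ and $Q_1^\V$ pass the garbling test against $Q_2^\M$ and $Q_2^\V$ respectively.
\end{cor}

In particular, this settles the comparison of all product classifiers with at most three labels per feature, the size used in the experiments of \cite{HMCG}.

Theorem \ref{thm:main} also gives the worst-case loss when dominance fails. Let $Q_0$ be the uninformative classifier, whose only row is $\one$, and let $\gain_\I(Q)=u_\I^*(Q)-u_\I^*(Q_0)$. Let $\alpha(Q_2,Q_1)$ be the largest $\alpha\in[0,1]$ such that $\gain_\I(Q_2)\ge\alpha\gain_\I(Q_1)$ for every two-action instance.

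\begin{cor}\label{cor:gain}
If $\sigma(Q_2)\le2$, then
\begin{equation}\label{eq:alpha}
\alpha(Q_2,Q_1)=\max\{\alpha\in[0,1]:\ \alpha Q_1=LQ_2\text{ for some }L\ge0\text{ with }\one^\top L\le\one^\top\}.
\end{equation}
For symmetric matrices of any redundancy, the hull condition guarantees $\alpha(Q_2,Q_1)\ge1/n$. For each even $n\ge4$, some symmetric pair that is better than chance satisfies the hull condition and has $\alpha(Q_2,Q_1)\le2/n$.
\end{cor}

One might hope that a different efficient test takes over when $\sigma\ge3$, at least for symmetric matrices. Our second main result rules this out unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Deciding whether $Q_2$ dominates $Q_1$, for rational confusion matrices, is coNP-complete. It remains so when all of the following hold: $\sigma(Q_2)=3$; both matrices are symmetric, positive semidefinite and at least as good as chance; and $Q_1$ passes the hull test and fails the garbling test against $Q_2$.
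\end{theorem}

The reduction places the posteriors of $Q_2$ on independent lines through the uniform prior, which keeps every circuit small. Dominance then says that a certain convex function lies below a separable one, and we encode Max-Cut in this inequality. A change of coordinates makes both matrices symmetric.

\section{Multi-Action Perspectives}\label{sec:multi}
A user may have further options, such as editing a post or restricting its audience. With more actions, dominance becomes more demanding, and Blackwell's theorem \cite{Blackwell} says that it becomes garbling when the number of actions is unrestricted. We identify the point at which this happens for each classifier. Proofs for this section are in Appendix \ref{app:C}.

\begin{theorem}\label{thm:k}
Let $k\ge2$ and let $Q_2$ be any confusion matrix. The relation $Q_2\succeq_kQ_1$ is equivalent to the garbling test for every $Q_1$ if and only if $k\ge\kappa(Q_2)$.
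\end{theorem}

By Proposition \ref{prop:geometry}, at least $\sigma(Q_2)$ actions are required, and two are enough when $\sigma(Q_2)\le2$. No upper bound in terms of $\sigma$ alone holds beyond that point.

\begin{theorem}\label{thm:exp}
For every $d\ge2$, there are a symmetric $5d\times5d$ confusion matrix $Q_2$ with $\sigma(Q_2)=3$ and a confusion matrix $Q_1$ such that $Q_2\succeq_kQ_1$ holds if and only if $k<2^d$.
\end{theorem}

\section{Discussion}\label{sec:discussion}
Whether the standard tests correctly compare two classifiers depends on the sign patterns of the linear relations among the rows of the new one. For $\sigma\le1$, the hull criterion of \cite{HMCG} holds without symmetry. For $\sigma=2$, it must be replaced by the garbling test, and a single linear program also gives the fraction of the persuasion gain that is guaranteed to survive. For $\sigma=3$, neither test is exact and the problem is hard in the worst case.

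Several questions remain. We do not know the complexity of computing $\kappa(Q)$, or whether the classifiers with $\kappa\le3$ have a description as simple as that of $\kappa\le2$. Our comparison also ranges over all utilities, as does the one in \cite{HMCG}. Restricting to platforms whose utility decreases with misinformation may lead to a weaker order with a different threshold.

\begin{thebibliography}{99}
\bibitem{BR} N.~Bertschinger and J.~Rauh. The Blackwell relation defines no lattice. arXiv:1401.3146, 2014.
\bibitem{Bhandari} S.~K. Bhandari. Multivariate majorization and directional majorization; positive results. \emph{Sankhy\=a A}, 50, 1988.
\bibitem{Blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24:265--272, 1953.
\bibitem{DX} S.~Dughmi and H.~Xu. Algorithmic Bayesian persuasion. In \emph{STOC}, 2016.
\bibitem{GJS} M.~R. Garey, D.~S. Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1:237--267, 1976.
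\bibitem{GKZ} I.~M. Gelfand, M.~M. Kapranov and A.~V. Zelevinsky. \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.
\bibitem{HJ} S.~Herrmann and M.~Joswig. Totally splittable polytopes. arXiv:0901.0231, 2009.
\bibitem{HMCG} S.~Hossain, A.~Mladenovic, Y.~Chen and G.~Gidel. A persuasive approach to combating misinformation. arXiv:2310.12065, 2023.
\bibitem{KG} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101:2590--2615, 2011.
\bibitem{KO} D.~Kim and I.~Obara. Weighted garbling. arXiv:2410.21694, 2024.
\bibitem{KMSW} A.~Kleiner, B.~Moldovanu, P.~Strack and M.~Whitmeyer. The extreme points of fusions. arXiv:2409.10779, 2024.
\bibitem{Koshevoy} G.~Koshevoy. The Lorenz zonotope and multivariate majorizations. \emph{Social Choice and Welfare}, 15:1--14, 1997.
\bibitem{KA} A.~Kulmburg and M.~Althoff. On the co-NP-completeness of the zonotope containment problem. \emph{European Journal of Control}, 62, 2021.
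\bibitem{MMS} F.~D. Mart\'inez Per\'ia, P.~G. Massey and L.~E. Silvestre. Weak matrix majorization. \emph{Linear Algebra and its Applications}, 403, 2005.
\bibitem{Padrol} A.~Padrol. \emph{Neighborly and almost neighborly configurations, and their duals}. PhD thesis, arXiv:1304.7186, 2013.
\bibitem{Xia} Z.~Xia. Comparisons of experiments in moral hazard problems. arXiv:2507.12476, 2025.
\end{thebibliography}

\clearpage
\appendix

\section{Appendix A}\label{app:A}

\subsection*{Proof of Proposition \ref{prop:basic}}
\begin{proof}
In \eqref{eq:LP}, the matrix $Q$ enters only through $\Phi_k(Q)$, so (b) implies (a). Let $y_1,\dots,y_k$ be vectors, possibly repeated, that form the set $Y$. Maximizing separately for each prediction gives
\begin{equation}\label{eq:support}
\max_{X\in\Phi_k(Q)}\sum_ax_a\cdot y_a=\max_\pi\sum_i\sum_a\pi(a|i)\,q_i\cdot y_a=\val_Y(Q).
\end{equation}
A scheme attains this maximum exactly when, at each prediction $i$, it recommends only actions maximizing $q_i\cdot y_a$. Such a scheme satisfies the incentive constraints of the instance with uniform prior and $u(a,\theta)=w(a,\theta)=ny_a(\theta)$. We call this the \emph{aligned instance} of $Y$. Its optimal utility is $\val_Y(Q)$, so (a) implies (c). By \eqref{eq:support}, condition (c) compares the support functions of the two polytopes in (b), so (c) implies (b).

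The form for $k=2$ follows from $\val_{\{y,y'\}}(Q)=\frac12\one\cdot(y+y')+\frac12\|Q(y-y')\|_1$.

If $Q_1=LQ_2$ with $L$ column-stochastic, then $\pi Q_1=(\pi L)Q_2$, which gives (b) for every $k$. The middle implication follows from (c). Finally, suppose a row $x$ of $Q_1$ is outside the cone generated by the rows of $Q_2$. By Farkas' lemma, some $y$ has $x\cdot y>0$ and $Q_2y\le0$. Then $\val_{\{0,y\}}(Q_1)>0=\val_{\{0,y\}}(Q_2)$, so dominance fails.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:geometry}}
\begin{proof}
(a) Take a circuit \eqref{eq:circuit} with $|C^+|\ge p$, and number the predictions so that $P=\{1,\dots,p\}\subseteq C^+$. Extend $C\setminus\{1\}$ to a basis $B$, and put $F=B\setminus P$. Then $C\setminus P\subseteq F$, and \eqref{eq:circuit} is the only relation, up to scale, on $F\cup P=B\cup\{1\}$. Consequently $(F\cup P)\setminus\{a\}$ is a basis for each $a\in P$. Also, numbers $(h_i)_{i\in F\cup P}$ have the form $h_i=q_i\cdot\ell$ with $\ell\in E$ if and only if
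\[
\lambda(h):=\sum_{i\in C^+}\gamma_ih_i-\sum_{i\in C^-}\gamma_ih_i=0 .
\]
We may therefore define distinct vectors $y_1,\dots,y_p\in E$ by
\[
q_i\cdot y_a=0\quad(i\in F),\qquad q_b\cdot y_a=\frac1{\gamma_b}\quad(b\in P\setminus\{a\}),\qquad q_a\cdot y_a=\frac{1-p}{\gamma_a}.
\]
For this menu, $A_a$ contains the basis $(F\cup P)\setminus\{a\}$. The numbers $h^*_i=\max_aq_i\cdot y_a$ satisfy $\lambda(h^*)=p$.

Let $(\ell_a)$ respect the ties. Then $h_i=q_i\cdot\ell_a$, for any $a$ with $i\in A_a$, is well defined. Put $t=\lambda(h)/p$. Since $\lambda(h-th^*)=0$, some $\ell\in E$ has $q_i\cdot\ell=h_i-th_i^*$ on $F\cup P$. The vectors $\ell$ and $\ell_a-ty_a$ have the same inner products with the basis $(F\cup P)\setminus\{a\}$, so they are equal. Hence the menu is rigid.

(b) Let $\{y_1,\dots,y_p\}$ be rigid with $p\ge2$. Put $h_i=\max_aq_i\cdot y_a$ and $r=\dim E$. The cone
\[
D=\{z\in E:\ q_i\cdot z\le0\text{ for all }i\in A_1\}
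\]
is pointed because $A_1$ spans $E$, and it contains $y_2-y_1$. The numbers $q_i\cdot(y_2-y_1)$ with $i\in A_2$ are nonnegative. They are not all zero, because $A_2$ spans $E$. Since $D$ is generated by its extreme rays, some extreme ray $z$ has $q_i\cdot z>0$ for some $i\in A_2$. As $z$ is extreme, there is a set $W\subseteq A_1$ of $r-1$ independent rows orthogonal to $z$.

We claim that no $A_a$ contains predictions $j,l$ with $q_j\cdot z>0>q_l\cdot z$. Suppose one does. Choose $\beta_j,\beta_l>0$ such that $\beta_jq_j+\beta_lq_l$ is orthogonal to $z$. Then
\[
\beta_jq_j+\beta_lq_l=\sum_{i\in W}\beta_iq_i
\]
for some real coefficients $(\beta_i)_{i\in W}$. Since $W\cup\{j\}$ is a basis, this is the only relation on $W\cup\{j,l\}$ up to scale, so its support is a circuit. The predictions $j$ and $l$ are on the same side, and any $i\in W$ with $\beta_i<0$ would be a third element of that side. Thus $\sigma(Q)\le2$ forces $\beta_i\ge0$ on $W$. Using $j,l\in A_a$ and $W\subseteq A_1$, we obtain
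\[
\beta_jh_j+\beta_lh_l=\sum_{i\in W}\beta_i\,q_i\cdot y_a\le\sum_{i\in W}\beta_i\,q_i\cdot y_1=\beta_j\,q_j\cdot y_1+\beta_l\,q_l\cdot y_1<\beta_jh_j+\beta_lh_l .
\]
The last inequality is strict because $z\in D$ and $q_j\cdot z>0$ imply $j\notin A_1$. This contradiction proves the claim.

By the claim, for each $a$ we can choose $\ell_a\in\{z,-z\}$ with $q_i\cdot\ell_a=|q_i\cdot z|$ for all $i\in A_a$, and we can take $\ell_1=-z$ and $\ell_2=z$. This tuple respects the ties, so $\ell_a=\ell+ty_a$. Since $\ell_1\ne\ell_2$, we have $t\ne0$, and the $\ell_a$ are pairwise distinct. They take only two values, so $p=2$.
\end{proof}

The next two lemmas connect rigid menus to the tests. Fix $Q$ with row space $E$, and let
\[
\mathcal E_s=\Big\{(x_1,\dots,x_s)\in E^s:\ \sum_ax_a=\one\Big\}.
\]
This is the affine hull of $\Phi_s(Q)$. Indeed, the affine hull of the schemes consists of all real matrices $\pi$ with unit column sums. Every $X\in\mathcal E_s$ equals $\pi Q$ for such a matrix: choose its first $s-1$ rows to represent $x_1,\dots,x_{s-1}$, and let the column sums determine the last. By \eqref{eq:support}, $\Phi_s(Q)$ is therefore cut out of $\mathcal E_s$ by finitely many facet inequalities
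\begin{equation}\label{eq:facet}
\sum_{a=1}^sx_a\cdot y_a\le\val_{\{y_1,\dots,y_s\}}(Q),\qquad y_1,\dots,y_s\in E .
\end{equation}

\begin{lemma}\label{lem:detect}
Suppose $Q_1$ passes the hull test and fails the garbling test against $Q$. Then $\val_Y(Q_1)>\val_Y(Q)$ for some menu $Y$ that is rigid for $Q$ or has at most two elements.
\end{lemma}
\begin{proof}
Let $Q_1$ have $s$ rows. The hypotheses say that $Q_1\in\mathcal E_s\setminus\Phi_s(Q)$. So $s\ge2$, and $Q_1$ violates a facet inequality \eqref{eq:facet}. The set $Y$ of distinct vectors among $y_1,\dots,y_s$ then satisfies $\val_Y(Q_1)>\val_Y(Q)$.

Define $A_1,\dots,A_s$ and ties for the list $y_1,\dots,y_s$ in the same way as for a menu. The facet consists of the matrices $\pi Q$ in which $\pi(a|i)>0$ only when $i\in A_a$. If $(\ell_a)\in E^s$ respects the ties, the functional $X\mapsto\sum_ax_a\cdot\ell_a$ is therefore constant on the facet. The facet has codimension one in $\mathcal E_s$, and the functionals that are constant on all of $\mathcal E_s$ are those with $\ell_1=\dots=\ell_s$. It follows that
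\begin{equation}\label{eq:rigid}
\ell_a=\ell+ty_a\quad\text{for all }a,\qquad\text{for some }\ell\in E,\ t\in\R .
\end{equation}
If every $A_a$ spans $E$, then $Y$ is rigid. This is because a tuple that respects the ties of $Y$ extends to the list by repeating entries, and \eqref{eq:rigid} applies. Otherwise, for some $a$ there is a nonzero $z\in E$ orthogonal to all rows in $A_a$. The tuple with $z$ in position $a$ and zeros elsewhere respects the ties and is not constant. So \eqref{eq:rigid} holds with $t\ne0$, and $y_b=-\ell/t$ for all $b\ne a$. Hence $|Y|\le2$.
\end{proof}

\begin{lemma}\label{lem:witness}
Suppose $Q$ has a rigid menu of size $p\ge2$. Then some confusion matrix $Q_1$ with $p$ rows passes the hull test against $Q$ and satisfies $Q\succeq_{p-1}Q_1$, but not $Q\succeq_pQ_1$.
\end{lemma}
\begin{proof}
Let $Y=\{y_1,\dots,y_p\}$ be the menu. Let $\pi(\cdot|i)$ be uniform on $\{a:i\in A_a\}$, and let $X^0=\pi Q$ have rows $x_a^0$. Each $x_a^0$ is a strictly positive combination of the rows in $A_a$. These rows span $E$, so $x^0_a$ lies in the interior, relative to $E$, of the cone they generate.

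Form $X^\varepsilon$ by adding $\varepsilon(y_1-y_2)$ to the first row and subtracting it from the second. For small $\varepsilon>0$, the rows remain in the interiors of these cones and still sum to $\one$. So $X^\varepsilon$ is a confusion matrix that passes the hull test. Moreover,
\[
\val_Y(X^\varepsilon)\ge\sum_ax^0_a\cdot y_a+\varepsilon\|y_1-y_2\|_2^2>\val_Y(Q),
\]
so $Q\succeq_pX^\varepsilon$ fails.

It remains to show that $\Phi_{p-1}(X^\varepsilon)\subseteq\Phi_{p-1}(Q)$ for small $\varepsilon$. The first polytope lies in $\mathcal E_{p-1}$, and the second is cut out of $\mathcal E_{p-1}$ by finitely many inequalities \eqref{eq:facet}. It thus suffices to fix a menu $Z\subset E$ with $|Z|<p$ and prove $\val_Z(X^\varepsilon)\le\val_Z(Q)$ for all small $\varepsilon$.

Since $X^0$ is a garbling of $Q$, we have $\val_Z(X^0)\le\val_Z(Q)$. If this is strict, continuity finishes the proof. Otherwise, let $f(x)=\max_{z\in Z}x\cdot z$, and choose $\ell_a\in Z$ with $x_a^0\cdot\ell_a=f(x_a^0)$. Equality of the two values reads
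\[
\sum_i\sum_a\pi(a|i)\,q_i\cdot\ell_a=\sum_if(q_i),
\]
which forces $q_i\cdot\ell_a=f(q_i)$ for all $i\in A_a$. So $(\ell_a)$ respects the ties of $Y$, and $\ell_a=\ell+ty_a$. Since $|Z|<p$, two of the $\ell_a$ coincide, and hence $t=0$. Thus a single $\ell\in Z$ is optimal at every row of $Q$, and therefore at every nonnegative combination of these rows. We conclude that $\val_Z(X^\varepsilon)=\one\cdot\ell=\val_Z(Q)$.
\end{proof}

\section{Appendix B}\label{app:B}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
By Proposition \ref{prop:basic}, the garbling test is always sufficient for dominance and the hull test is always necessary.

(i) Suppose $\sigma(Q_2)\le1$, so that every circuit is a pair of proportional rows. Adding up each class of proportional rows gives a garbling $\bar Q$ of $Q_2$ whose rows are independent and generate the same cone. If $Q_1$ passes the hull test, then $Q_1=L\bar Q$ with $L\ge0$. Now $\one^\top L\bar Q=\one^\top=\one^\top\bar Q$, and independence gives $\one^\top L=\one^\top$. So $Q_1$ is a garbling of $\bar Q$, hence of $Q_2$, and it is dominated.

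If $\sigma(Q_2)\ge2$, Proposition \ref{prop:geometry}(a) and Lemma \ref{lem:witness} with $p=2$ give a matrix with two rows that passes the hull test and is not dominated.

(ii) Suppose $\sigma(Q_2)\le2$ and $Q_2$ dominates $Q_1$. Then $Q_1$ passes the hull test. If it failed the garbling test, Lemma \ref{lem:detect} and Proposition \ref{prop:geometry}(b) would give a menu $Y$ with $|Y|\le2$ and $\val_Y(Q_1)>\val_Y(Q_2)$. This contradicts dominance.

If $\sigma(Q_2)\ge3$, Proposition \ref{prop:geometry}(a) and Lemma \ref{lem:witness} with $p=3$ give a matrix $Q_1$ with three rows for which $Q_2\succeq_2Q_1$ holds and $Q_2\succeq_3Q_1$ does not. By Proposition \ref{prop:basic}, it fails the garbling test.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:recognize}}
\begin{proof}
Call a circuit \emph{good} if both of its sides have size at most two. Fix a basis $B$. Check the unique circuit in $B\cup\{j\}$ for each $j\notin B$, and check every circuit with at most eight elements. This takes polynomial time by Gaussian elimination. We show that if all these circuits are good, then every circuit is good.

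Otherwise, take a circuit $C$ that is not good, with $t=|C\setminus B|$ as small as possible. The first check gives $t\ge2$. The space of linear relations has dimension $1$ on $C$ and dimension $t$ on $C\cup B$. Adding one row raises this dimension by at most one. So for some $B'\subseteq B$, the space $R$ of relations on $C\cup B'$ has dimension two.

Since $B$ is independent, a relation in $R$ is determined by its coefficients on $C\setminus B$. Hence there are $j,l\in C\setminus B$ whose two coefficients are coordinates on $R$. The relations that omit $j$ form a one-dimensional space, so their support is a circuit $C_j$. Define $C_l$ likewise. Each of these circuits has fewer than $t$ elements outside $B$, so it is good and has at most four elements. Their relations span $R$, so $C\subseteq C_j\cup C_l$ and $|C|\le8$. This contradicts the second check.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:product}}
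\begin{proof}
Let $Q$ and $R$ be confusion matrices on $\M$ and $\V$, and let $r_j$ be the rows of $R$. For $y\in\R^{\M\times\V}$, put $y^j(m)=\sum_vr_j(v)y(m,v)$. Then
\[
\val_Y(Q\otimes R)=\sum_j\val_{\{y^j:\,y\in Y\}}(Q).
\]
By Proposition \ref{prop:basic}, replacing $Q$ by a matrix that dominates it gives a product that dominates $Q\otimes R$. The same holds for the second factor, so dominance of both factors implies dominance of the products.

Conversely, suppose the vectors in $Y$ do not depend on $v$. The displayed value is then $|\V|$ times the value of the corresponding menu under $Q$, whatever $R$ is. So dominance of the products implies dominance of the first factors, and likewise of the second. Now apply Theorem \ref{thm:main}(ii) to each factor.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:gain}}
\begin{proof}
Let $Q_1^\alpha$ consist of the rows of $\alpha Q_1$ and one further row $(1-\alpha)\one$. We claim that $\alpha\le\alpha(Q_2,Q_1)$ if and only if $Q_2$ dominates $Q_1^\alpha$. Mixing optimal solutions of \eqref{eq:LP} for $Q_1$ and $Q_0$ gives
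\[
u_\I^*(Q_1^\alpha)\ge\alpha u^*_\I(Q_1)+(1-\alpha)u^*_\I(Q_0),
\]
which proves the ``if'' direction. For aligned instances this is an equality, by the definition of $\val_Y$. With Proposition \ref{prop:basic}(c), this proves the ``only if'' direction.

Next, $Q_1^\alpha$ passes the garbling test exactly when $\alpha$ is feasible in \eqref{eq:alpha}, since the last row of the garbling matrix is $\one^\top-\one^\top L$. So the right side of \eqref{eq:alpha} is always a lower bound on $\alpha(Q_2,Q_1)$. Theorem \ref{thm:main}(ii) gives equality when $\sigma(Q_2)\le2$.

For a symmetric pair satisfying the hull condition, $Q_1=LQ_2$ where $L$ has $n$ rows and entries in $[0,1]$. The matrix $L/n$ shows that $\alpha=1/n$ is feasible.

For even $n\ge4$, let $s=(1,-1,\dots,1,-1)^\top$, and let $t$ be $s$ with its first two entries set to zero. Put
\[
Q_1=\tfrac1n\big(J+\tfrac12ss^\top\big),\qquad Q_2=\tfrac1n\big(J+\tfrac12ss^\top+\tfrac12tt^\top\big).
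\]
These are symmetric confusion matrices with diagonal entries above $1/n$. Every row of $Q_1$ is one of the first two rows of $Q_2$. The other rows of $Q_2$ are $\frac1n(\one\pm\frac12(s+t))$. As $\one,s,t$ are independent, some $y$ is orthogonal to $\one$ and $s+t$ and has $s\cdot y=1$. In the aligned instance of $\{0,y\}$, the gain is $1/4$ under $Q_1$ and $1/(2n)$ under $Q_2$.
\end{proof}

The following construction is used for Theorems \ref{thm:hard} and \ref{thm:exp}.

\begin{lemma}\label{lem:axes}
Let $U$ be a matrix with $n$ rows and full column rank. Suppose its rows, called \emph{points}, are nonzero multiples of coordinate vectors and sum to zero. Let $\Sigma$ be symmetric and positive definite, with every entry of $U\Sigma U^\top$ at least $-2$. Then
\[
Q=\frac1n\Big(J+\frac12U\Sigma U^\top\Big)=[\,\one\ \ U\,]\,H,\qquad H=\frac1n\begin{pmatrix}\one^\top\\ \frac12\Sigma U^\top\end{pmatrix},
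\]
is a symmetric positive semidefinite confusion matrix that is at least as good as chance. The matrix $H$ has full row rank, the linear relations among the rows of $Q$ are the affine relations among the points, and $\sigma(Q)\le3$.
\end{lemma}
\begin{proof}
The entries of $Q$ are nonnegative by assumption, and $\one^\top U=0$ gives unit column sums. The matrix $U\Sigma U^\top$ is symmetric positive semidefinite. Hence so is $Q$, and its diagonal entries are at least $1/n$. The columns of $U$ are independent and orthogonal to $\one$, so $H$ has full row rank. This gives the statement about relations.

In an affine relation, the terms on each coordinate axis sum to the zero vector. So a circuit has either no points or at least two points on each axis. Three points on one axis are affinely dependent. So are two points on each of two axes, since these four points lie in a plane. By minimality, a circuit has at most four elements, and each side has at most three.
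\end{proof}

\subsection*{Proof of Theorem \ref{thm:hard}}
\begin{proof}
If dominance fails, then $\pi Q_1\notin\Phi_2(Q_2)$ for some deterministic scheme $\pi$, by Proposition \ref{prop:basic} and convexity. This can be verified by linear programming, so the problem is in coNP.

For hardness, take a simple graph on $\{1,\dots,d\}$ with $\eta\ge1$ edges, and an integer $0\le\tau\le\eta$. Deciding whether every cut has at most $\tau$ edges is coNP-complete \cite{GJS}.

\medskip\noindent\emph{Step 1: cuts as an inequality.} Let $K=4\eta$. For $y\in\R^d$ define
\begin{align*}
\phi(y)&=\Big(K\Big|\sum_iy_i\Big|-Kd-\tau\Big)_++\sum_{\text{edges }\{i,l\}}\big(|y_i-y_l|-2\big)_+,\\
\psi(y)&=K\sum_i\Big[(|y_i|-1)_++(|y_i|-4)_+\Big].
\end{align*}
We claim that $\phi\le\psi$ everywhere if and only if every cut has at most $\tau$ edges.

In each coordinate, $\phi$ is $(K+\eta)$-Lipschitz, while $\psi$ grows at rate $2K$ outside $[-4,4]$. So clipping the coordinates to $[-4,4]$ does not decrease $\phi-\psi$. On each product of intervals chosen from $[-4,-1]$, $[-1,1]$ and $[1,4]$, the function $\psi$ is affine and $\phi$ is convex. Hence $\phi-\psi$ attains its maximum at some $y\in\{\pm1,\pm4\}^d$. For such $y$, let $S=\{i:|y_i|=4\}$, so that $\psi(y)=3K|S|$. There are three cases.
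\begin{itemize}
\item If $S=\emptyset$, then $\phi(y)=\psi(y)=0$.
\item If $S\ne\emptyset$ and all coordinates have the same sign, then $|\sum_iy_i|=d+3|S|$. An edge contributes $1$ if it crosses the cut defined by $S$, and $0$ otherwise. So $\phi(y)-\psi(y)=\cut(S)-\tau$.
\item If $S\ne\emptyset$ and both signs occur, then $|\sum_iy_i|\le d+3|S|-2$, and each edge contributes at most $6$. So $\phi(y)-\psi(y)\le-2K+6\eta<0$.
\end{itemize}
This proves the claim.

Let $g_1,\dots,g_N\in\R^d$ consist of $Kd+\tau$ copies of $\frac K{Kd+\tau}\one$ and two copies of $\frac12(e_i-e_l)$ for each edge $\{i,l\}$, where $e_i$ denotes a coordinate vector. Then
\begin{equation}\label{eq:g}
\phi(y)=\sum_j(|g_j\cdot y|-1)_+,\qquad\|g_j\|_1\le1,\qquad\sum_j\|g_j\|_1=Kd+2\eta,\qquad N=Kd+\tau+2\eta .
\end{equation}

\medskip\noindent\emph{Step 2: the matrices.} Work in $\R^d\times\R^N$, with coordinate vectors $e_i$ and $f_j$. Let the rows of $U$ be $K/2$ copies of each of $\pm e_i$, $2K$ copies of each of $\pm e_i/4$, and one copy of each of $\pm f_j$. There are $n=5Kd+2N$ rows. Let $G$ be the $N\times d$ matrix with rows $g_j$, and put
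\[
T=\frac12\begin{pmatrix}0&0\\G&I\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}I&0\\-G&I\end{pmatrix}\begin{pmatrix}I&0\\-G&I\end{pmatrix}^{\!\top}=\begin{pmatrix}I&-G^\top\\-G&I+GG^\top\end{pmatrix}.
\]
Then $\Sigma$ is positive definite and $T\Sigma=\frac12\left(\begin{smallmatrix}0&0\\0&I\end{smallmatrix}\right)$. The matrix $U'=UT$ has the rows $\pm\frac12(g_j+f_j)$, and its other rows are zero. With $H$ as in Lemma \ref{lem:axes}, define
\[
Q_2=[\,\one\ \ U\,]H=\frac1n\Big(J+\frac12U\Sigma U^\top\Big),\qquad
Q_1=[\,\one\ \ U'\,]H=\frac1n\Big(J+\frac12UT\Sigma U^\top\Big).
\]
These rational matrices can be computed in polynomial time. The entries of $\Sigma$ and $T\Sigma$ have absolute value at most $2$, and the rows of $U$ have $\ell_1$ norm at most $1$. So both matrices are nonnegative, and Lemma \ref{lem:axes} applies to $Q_2$. Since $T\Sigma$ is symmetric positive semidefinite and $\one^\top U=0$, the matrix $Q_1$ is also a symmetric positive semidefinite confusion matrix with diagonal entries at least $1/n$. The affine circuit
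\[
\tfrac14\cdot e_1+\tfrac38\cdot f_1+\tfrac38\cdot(-f_1)=1\cdot(e_1/4)
\]
shows that $\sigma(Q_2)=3$.

\medskip\noindent\emph{Step 3: dominance.} The matrix $H$ has full row rank. So by Proposition \ref{prop:basic}, $Q_2$ dominates $Q_1$ if and only if
\[
\|c\one+U'\xi\|_1\le\|c\one+U\xi\|_1\qquad\text{for all }c\in\R,\ \xi=(y,z)\in\R^d\times\R^N .
\]
By homogeneity and continuity, it suffices to take $c=1$. Pairing opposite rows and using $|1+t|+|1-t|=2+2(|t|-1)_+$ gives
\[
\|\one+U\xi\|_1=n+\psi(y)+2\sum_j(|z_j|-1)_+,\qquad
\|\one+U'\xi\|_1=n+\sum_j\big(|g_j\cdot y+z_j|-2\big)_+ .
\]
For real $t$, the function $\zeta\mapsto(|t+\zeta|-2)_+-2(|\zeta|-1)_+$ does not decrease when $\zeta$ is clipped to $[-1,1]$. Its maximum is therefore $(|t|-1)_+$. By \eqref{eq:g},
\[
\max_z\big(\|\one+U'\xi\|_1-\|\one+U\xi\|_1\big)=\phi(y)-\psi(y).
\]
By Step 1, $Q_2$ dominates $Q_1$ if and only if every cut has at most $\tau$ edges.

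\medskip\noindent\emph{Step 4: the two tests.} The equation $Q_1=LQ_2$ is equivalent to $L\one=\one$ and $U'=LU$. The convex hull of the rows of $U$ is the unit $\ell_1$ ball, which contains the rows of $U'$ by \eqref{eq:g}. So $Q_1$ passes the hull test.

If it passed the garbling test, $L$ could be chosen doubly stochastic. By Jensen's inequality, the sum of any convex function over the rows of $U'$ would then be at most its sum over the rows of $U$. Consider the convex function $(a,b)\mapsto(4\|a\|_1+\|b\|_1-1)_+$ on $\R^d\times\R^N$. Its sum over the rows of $U$ is $3Kd$. By \eqref{eq:g}, its sum over the rows of $U'$ is at least
\[
2\sum_j\Big(2\|g_j\|_1-\frac12\Big)=4(Kd+2\eta)-N=3Kd+6\eta-\tau>3Kd .
\]
So $Q_1$ fails the garbling test.
\end{proof}

\section{Appendix C}\label{app:C}

\subsection*{Proof of Theorem \ref{thm:k}}
\begin{proof}
The garbling test always implies $Q_2\succeq_kQ_1$. Suppose $k\ge\kappa(Q_2)$ and $Q_2\succeq_kQ_1$. Then $Q_1$ passes the hull test. If it failed the garbling test, Lemma \ref{lem:detect} would give a menu of size at most $\max(2,\kappa(Q_2))\le k$ with larger value under $Q_1$. This contradicts Proposition \ref{prop:basic}.

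If $k<\kappa(Q_2)$, apply Lemma \ref{lem:witness} with $p=\kappa(Q_2)$. The resulting $Q_1$ satisfies $Q_2\succeq_kQ_1$ because $k\le p-1$. It fails the garbling test because $Q_2\succeq_pQ_1$ does not hold.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:exp}}
\begin{proof}
Let $U$ have the five rows $e_i,\,2e_i,\,-e_i,\,-e_i,\,-e_i$ for each $i\le d$, and let $\Sigma=I$. Lemma \ref{lem:axes} gives a symmetric $5d\times5d$ confusion matrix $Q_2$. The affine circuit $e_1=\frac12(2e_1)+\frac14e_2+\frac14(-e_2)$ shows that $\sigma(Q_2)=3$.

The row space $E$ of $Q_2$ is that of $H$, so $y\mapsto Hy$ is an isomorphism from $E$ to $\R^{1+d}$. We can thus identify each $y\in E$ with an affine function on $\R^d$, whose value at a point is the inner product of $y$ with the corresponding row of $Q_2$. Consider the menu of $2^d$ functions
\[
y_\emptyset=0,\qquad y_S(x)=-1+\sum_{i\in S}x_i-\sum_{i\notin S}x_i\qquad(\emptyset\ne S\subseteq\{1,\dots,d\}).
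\]
Their maximum is $0$ at $\pm e_i$ and $1$ at $2e_i$. Ignoring repeated points, we have
\[
A_\emptyset=\{\pm e_i:\ i\le d\},\qquad A_S=\{e_i,2e_i:\ i\in S\}\cup\{-e_i:\ i\notin S\}\quad(S\ne\emptyset).
\]
Each of these sets affinely spans $\R^d$.

Let $(\ell_S)$ respect the ties. After subtracting a common function, we may assume $\ell_\emptyset=0$. For $S\ne\emptyset$, both $\ell_S$ and $y_S$ vanish on the $d$ affinely independent points of $A_S\cap A_\emptyset$. Hence $\ell_S=t_Sy_S$ for some $t_S$. For $i\in S$, the point $2e_i$ lies in $A_S\cap A_{\{1,\dots,d\}}$, and the tie there gives $t_S=t_{\{1,\dots,d\}}$. So the menu is rigid. Lemma \ref{lem:witness} with $p=2^d$ gives a matrix $Q_1$ for which $Q_2\succeq_{2^d-1}Q_1$ holds and $Q_2\succeq_{2^d}Q_1$ does not. The statement for all other $k$ follows from Proposition \ref{prop:basic}(c).
\end{proof}

\end{document}
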